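# Fractional QCQP with Any Number of Constraints: When the SDP Relaxation of a Strictly Feasible Complex Problem Is Tight for Every Objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers the maximization of a ratio of Hermitian forms over the unit sphere of $\mathbb C^N$, $N\ge2$, under finitely many quadratic inequalities. This fractional Quadratically Constrained Quadratic Problem (QCQP) arises in Maximum Likelihood (ML) steering direction estimation. De Maio, Huang, Palomar, Zhang, and Farina proved that its Semidefinite Programming (SDP) relaxation is tight when there is one inequality. We determine all strictly feasible systems, with any number of inequalities, for which the relaxation is tight for every objective. For homogeneous inequalities, the condition concerns each triple of linearly independent constraints that are active at a common positive definite feasible matrix. Such a triple must vanish on a complex hyperplane, or on the set where three independent linear forms are real up to a common phase. For inequalities with linear terms, and objectives that may also have linear terms, the condition is that the region be the sphere with pairwise disjoint holes removed, each cut out by one of the constraints. In both cases a rank reduction turns an optimal solution of the SDP into an ML estimate. We apply the results to conic, element-power, and phase constraints.

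**Index terms.** Fractional QCQP, SDP Relaxation, Rank-One Generated Cones, Steering Direction Estimation.

## I. INTRODUCTION

The steering vector of a radar array is usually known only to lie in an uncertainty region. De Maio et al. [1] described that region by the unit norm condition and one quadratic inequality. They reduced ML estimation to a fractional QCQP, relaxed it to an SDP through the Charnes-Cooper transformation [2], and proved tightness with the rank-one decompositions of [3], [4]. Prior knowledge often consists of many inequalities, such as an acceptance cone together with several rejection cones. It is then natural to ask for exactly which regions the same relaxation works, whatever the data.

Several partial answers are available. Two homogeneous complex constraints, apart from the normalization, always give a tight relaxation [3], [4]. For one more constraint, Ai, Liang, and Yuan [5] test a given instance from an optimal primal-dual pair. Instance-dependent sufficient conditions for steering estimation appear in [6]. For any fixed number of constraints there are polynomial-time algebraic methods [7], [8], whose exponents grow with that number.

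Tightness for every objective means that the feasible cone of the SDP is generated by rank-one matrices. Cones of this kind defined by equalities are studied in [9], and the real ones are classified in [10]. For inequalities, the closest work is that of Argue, Kılınç-Karzan, and Wang [11]. They give sufficient conditions for real systems, including the presence of a common linear factor, and prove necessity for two real inequalities. Non-intersecting constraints are also known to preserve tightness [12], [13], [14]. To our knowledge, no necessary and sufficient condition has been given for an arbitrary number of complex inequalities.

We give such conditions for strictly feasible systems. Theorem 3.1 treats homogeneous constraints, and reduces the question for $k$ constraints to at most $\binom k3$ SDP feasibility problems that do not involve the data. Theorem 3.2 treats constraints with linear terms, where necessity refers to objectives that may have linear terms too. Its sufficiency part for $k=1$ is the tightness result of [1].

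The main contribution is necessity. The sufficiency proofs build on the rank argument of [15], and on the common-factor and non-intersection ideas just cited. Restriction to low-dimensional subspaces, our main tool, is also used in [11].

Section II formulates the problem. Section III gives the two theorems and the algorithm. Section IV contains applications, and Section V concludes. The lemmas of Section III are proved in the Appendix.

### A. Notation

$\mathbb H^n$ is the real space of $n\times n$ Hermitian matrices, $j=\sqrt{-1}$, and $(\cdot)^*$ and $(\cdot)^\dagger$ denote the conjugate and the conjugate transpose. We write $\langle A,X\rangle=\mathrm{tr}(AX)$ and identify $A$ with the form $A[x]=x^\dagger Ax$. PSD and PD stand for positive semidefinite and positive definite. Spans and independence of Hermitian forms are over $\mathbb R$. Linear forms are complex-linear unless stated otherwise.

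For a subspace $\mathcal A\subseteq\mathbb H^n$, $V(\mathcal A)\subseteq\mathbb C^n$ is the common zero set of its forms. A *pencil* is a two-dimensional subspace of $\mathbb H^n$. For a complex subspace $\Lambda\subseteq\mathbb C^n$, $\mathbb H(\Lambda)$ is the space of Hermitian matrices with range in $\Lambda$. We call $\Lambda$ a *plane* if its complex dimension is two.

## II. PROBLEM FORMULATION

Let $N\ge2$, and let $z_t=\alpha_tp+w_t\in\mathbb C^N$ be snapshots in Gaussian disturbance with covariance $M\succ0$. As shown in [1], the ML estimate of $p$ solves

$$\max_{p\in\Omega}\ \frac{p^\dagger M^{-1}SM^{-1}p}{p^\dagger M^{-1}p}.\tag{1}$$

Here $S=\sum_tz_tz_t^\dagger$ for freely fluctuating amplitudes, and $S$ has rank at most one when the amplitudes are known up to a common factor. We consider the nonempty region

$$\Omega=\{p:\ \|p\|=1,\ g_i(p)\ge0,\ i=1,\dots,k\},\qquad g_i(p)=p^\dagger A_ip+2\Re(b_i^\dagger p)+c_i .$$

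The system is *strictly feasible* if some unit vector satisfies $g_i(p)>0$ for all $i$. We distinguish two models.

1) **Homogeneous model.** All $b_i$ vanish. Put $n=N$, $x=p$, $B_i=A_i+c_iI$, and $Q_0=M^{-1}$.

2) **General model.** As in [1], put $n=N+1$, $x=(p,t)$, $Q_0=\mathrm{diag}(M^{-1},0)$, and
$$B_i=\begin{bmatrix}A_i&b_i\\ b_i^\dagger&c_i\end{bmatrix},\qquad J=\begin{bmatrix}I&0\\0&-1\end{bmatrix}.$$
The norm condition is imposed by appending $J$ and $-J$ to the list of the $B_i$.

In both models define

$$\Pi=\{X\in\mathbb H^n:\langle B_i,X\rangle\ge0\ \ \forall i\},\qquad K=\{X\in\Pi:X\succeq0\},\qquad Z=\{x:xx^\dagger\in K\}.$$

Problem (1) is an instance of

$$\max_{x\in Z\setminus\{0\}}\ Q[x]/Q_0[x],\tag{2}$$

whose relaxation, after the Charnes-Cooper transformation, is

$$\max\{\langle Q,X\rangle:\ X\in K,\ \langle Q_0,X\rangle=1\}.\tag{3}$$

We call the relaxation *universally tight* if (2) and (3) have the same value for every $Q\in\mathbb H^n$. The cone $K$ is *rank-one generated* (ROG) if each of its elements is a sum of matrices $xx^\dagger$ with $x\in Z$. Equivalently, all its extreme rays have rank one. The following link is standard [9], [11].

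**Lemma 2.1:** The relaxation is universally tight if and only if $K$ is ROG.

*Proof:* Since $\langle Q_0,\cdot\rangle$ is positive on $K\setminus\{0\}$, the feasible set of (3) is a compact base of $K$. If $K$ is ROG, this base is the convex hull of its rank-one points. Otherwise that hull is a proper compact subset, and a separating functional $Q$ produces a gap. ■

Adding a multiple of $Q_0$ to $Q$ shifts both values equally. In the homogeneous model we may therefore take $Q\succeq0$ and $S=MQM$. For any fixed $M$, universal tightness in this model is thus the same as tightness of (1) for all data with fluctuating amplitudes and $N$ snapshots. In the general model, universal tightness implies tightness of (1), but it also covers numerators with linear terms.

## III. UNIVERSALLY TIGHT SYSTEMS AND SOLUTION OF THE ESTIMATION PROBLEM

### A. Main Results

A *sheet* is a subset of $\mathbb C^n$ of one of two kinds:

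- a hyperplane $H_u=\{x:u(x)=0\}$, where $u$ is a nonzero linear form;
- a *real sheet* $R(u_1,u_2,u_3)=\{x:(u_1(x),u_2(x),u_3(x))\in e^{j\phi}\mathbb R^3\text{ for some real }\phi\}$, where $u_1,u_2,u_3$ are linear forms independent over $\mathbb C$.

The following facts are immediate in coordinates. The Hermitian forms vanishing on $H_u$ are the forms $\Im(u^*v)$ with $v$ linear. If $u_1,\dots,u_d$ are independent, the forms vanishing on $\{x:u_1(x),\dots,u_d(x)\in\mathbb R\}$ are the real combinations of the $\Im(u_a^*u_b)$. Hence the forms vanishing on a real sheet make up a three-dimensional space, and any form vanishing on a sheet has rank at most two.

A sheet is the union of the phase rotations of a real subspace. So a form that does not vanish on a sheet is nonzero on a dense open subset of it.

For $X\in\Pi$, let $\mathcal A(X)$ be the span of the constraints *active* at $X$, that is, those with $\langle B_i,X\rangle=0$. A space of forms is *admissible* if it has dimension at most two, or if all its forms vanish on a common sheet.

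**Theorem 3.1:** Consider a strictly feasible system in the homogeneous model. The following are equivalent.

(i) The relaxation is universally tight.

(ii) $\mathcal A(X)$ is admissible for every PD matrix $X\in K$.

(iii) Any three linearly independent constraints that are active at a common PD matrix $X\in K$ vanish on a common sheet.

In particular, if every $B_i$ has rank at least three, the relaxation is universally tight if and only if no three linearly independent constraints are active at a common PD matrix of $K$.

Condition (iii) can be tested before any data are collected. For each independent triple without a common sheet, one checks that no $X\in\Pi$ with $X\succeq I$ makes the triple active. Whether a triple has a common sheet is a question in at most six complex variables, because each of its matrices must then have rank at most two.

For the general model, define the *hole* of the $i$-th constraint as $O_i=\{p:\|p\|=1,\ g_i(p)<0\}$.

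**Theorem 3.2:** Consider the general model. If some subfamily of $g_1,\dots,g_k$ defines the same region $\Omega$ and has pairwise disjoint holes, then the relaxation is universally tight. If the system is strictly feasible, the converse holds.

*Remark.* In Theorem 3.1, a strictly feasible vector cannot be replaced by a strictly feasible PD matrix. Take a basis of $\mathbb H^3$ consisting of rank-one PSD matrices and containing the three diagonal matrix units, and let the $B_i$ be the dual basis. Then $K=\Pi$ is ROG and has interior points. However, $\mathcal A(I)$ consists of all matrices with zero diagonal, and it is not admissible.

### B. Sufficiency

The definitions and lemmas below apply to any finite list of constraints in $\mathbb H^n$, $n\ge2$.

Let $0\ne X\in K$ have range $\Lambda$. The directions $D$ for which $X\pm\epsilon D\in K$ for small $\epsilon$ form the space $\mathbb H(\Lambda)\cap\mathcal A(X)^\perp$. Thus $X$ generates an extreme ray if and only if

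$$\mathbb H(\Lambda)\cap\mathcal A(X)^\perp=\mathbb RX.\tag{4}$$

**Lemma 3.3:** $K$ is ROG in each of the following cases.

(a) $\mathcal A(X)$ is admissible for every nonzero $X\in K$.

(b) $K$ contains a PD matrix, and $\mathcal A(X)$ is admissible for every PD matrix $X\in K$.

*Proof:* See Appendix A. ■

Part (a) contains two known facts [3] that we use repeatedly.

- **(T1)** If $\dim\mathcal A\le2$, every PSD matrix in $\mathcal A^\perp$ is a sum of matrices $xx^\dagger$ with $x\in V(\mathcal A)$.
- **(T2)** If $\dim\mathcal A\le3$ and $Y\succeq0$, some $x$ satisfies $A[x]=\langle A,Y\rangle$ for all $A\in\mathcal A$.

For (T2), take $x=0$ if $Y\perp\mathcal A$. Otherwise choose $A\in\mathcal A$ with $\langle A,Y\rangle=1$, apply (T1) to $\mathcal A\cap Y^\perp$, and rescale a term with $A[x]>0$.

*Proof of sufficiency in Theorem 3.2:* Let $K'$ be the cone of the subfamily, and suppose that it has an extreme ray $X$ whose range $\Lambda$ has dimension at least two. By (4), the active constraints span a space of dimension at least three on $\Lambda$. So two of them, $B_i$ and $B_l$, are independent modulo $J$ on $\Lambda$.

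Choose $D\in\mathbb H(\Lambda)$ with $\langle J,D\rangle=0$ and $\langle B_i,D\rangle=\langle B_l,D\rangle=-1$. Applying (T2) to $X+\epsilon D\succeq0$ gives $x=(p,t)$ with $J[x]=0$, $B_i[x]<0$, and $B_l[x]<0$. Then $t\ne0$ and $p/t\in O_i\cap O_l$, a contradiction.

Hence $K'$ is ROG. Its feasible vectors lie in $Z$, so $K'\subseteq K\subseteq K'$. ■

### C. Necessity

The plan is to study first the faces of $\Pi$ that can be detected on planes. We then show that they include every face of codimension at most two that contains a PD matrix.

**Lemma 3.4:** A space of forms of dimension at most three restricts injectively to every plane in a dense open set of planes.

*Proof:* See Appendix B. ■

Call a plane *generic* if the span of any three or fewer of the $B_i$ restricts injectively to it. Generic planes form a dense open set.

For a face $\Phi$ of $\Pi$, put $\mathcal A_\Phi=\mathcal A(X)$, where $X$ is any point of the relative interior $\mathrm{ri}\,\Phi$. Then $\Phi=\Pi\cap\mathcal A_\Phi^\perp$. Moreover, $\mathrm{ri}\,\Phi$ consists of the points of $\mathcal A_\Phi^\perp$ at which every $B_i\notin\mathcal A_\Phi$ is positive. The *codimension* of $\Phi$ is $\dim\mathcal A_\Phi$, and a *ridge* is a face of codimension two.

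A face is *visible* if it contains a PD matrix. Its relative interior then contains one too, and $\mathcal A_\Phi$ has no nonzero semidefinite member.

A face $\Phi$ of codimension at most two is *accessible* if $\mathrm{ri}\,\Phi$ contains a PSD matrix $X$ of rank two such that $\mathcal A_\Phi$ restricts injectively to the range $\Lambda$ of $X$. We call $X$ a *witness*. Accessible faces have three elementary properties.

1) *They are visible.* A PSD member of $\mathcal A_\Phi$ vanishes on $\Lambda$, and so is zero. By separation, $\mathcal A_\Phi^\perp$ contains a PD matrix $Y$, and $X+\epsilon Y\in\Phi$.

2) *The witness may be chosen with generic range.* By injectivity, every plane close to $\Lambda$ carries a matrix of $\mathcal A_\Phi^\perp$ close to $X$.

3) *Every face $\Phi'\supseteq\Phi$ is accessible.* Take $Y\in\mathrm{ri}\,\Phi'$. By injectivity, some $D\in\mathbb H(\Lambda)$ has $D-Y\perp\mathcal A_\Phi$. Then $X+\epsilon D$ is a witness for $\Phi'$.

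The next lemma is the only step of the necessity proof that uses tightness.

**Lemma 3.5:** Let $K$ be ROG, let $\Phi$ be an accessible ridge, and let $X\in\Phi$ be PD.

(a) If $\mathcal A_\Phi$ does not vanish on any hyperplane, then $X\in\mathrm{ri}\,\Phi$.

(b) Suppose that $\mathcal A_\Phi$ vanishes on a hyperplane, and that some $x^\circ$ has $B_i[x^\circ]>0$ for all $i$. Then $\mathcal A(X)$ vanishes on a sheet, and every ridge containing $X$ is accessible.

*Proof:* See Appendices C and D. ■

**Lemma 3.6:** Let $\Phi$ be a visible face. For each visible facet of $\Phi$, choose one constraint that defines it. Split the chosen indices into two sets $\mathcal I$ and $\mathcal I'$, and suppose that no facet from $\mathcal I$ shares a PD matrix with a facet from $\mathcal I'$. Then, for every PSD matrix $X\in\mathcal A_\Phi^\perp$:

(a) $X\in\Phi$ if and only if $X$ satisfies all the chosen constraints;

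(b) $X$ cannot violate both a constraint from $\mathcal I$ and a constraint from $\mathcal I'$.

**Lemma 3.7:** Let $\Phi$ be an accessible face of codimension at most one. Suppose that no accessible facet of $\Phi$ shares a PD matrix with an inaccessible facet of $\Phi$. Then every visible facet of $\Phi$ is accessible.

*Proof of Lemmas 3.6 and 3.7:* See Appendix E. ■

**Lemma 3.8:** Suppose that the span of a finite set of forms has no nonzero semidefinite member, and that any three independent forms of the set vanish on a common sheet. Then the span is admissible.

*Proof:* See Appendix F. ■

*Proof of Theorem 3.1:* Let $x^\circ$ be strictly feasible. Clearly (ii) implies (iii), and Lemma 3.8 gives the converse. Since $x^\circ x^{\circ\dagger}+\epsilon I\in K$, Lemma 3.3(b) shows that (ii) implies (i).

Now assume (i), so that $K$ is ROG. The two parts of Lemma 3.5 give:

$(*)$ If a PD matrix $X$ lies in an accessible ridge, then $\mathcal A(X)$ is admissible and every ridge containing $X$ is accessible.

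By $(*)$, Lemma 3.7 applies to each accessible facet of $\Pi$. Hence all visible ridges in such a facet are accessible.

The cone $\Pi$ itself is accessible, with witness $x^\circ x^{\circ\dagger}+\epsilon ww^\dagger$ for any $w\notin\mathbb Cx^\circ$. Suppose that an accessible facet $\Phi$ of $\Pi$ shares a PD matrix $X$ with another facet $\Phi'$. Then $X$ lies in a ridge $\Psi\subset\Phi$ and in a ridge $\Psi'\subset\Phi'$. The ridge $\Psi$ is accessible, so $\Psi'$ is accessible by $(*)$, and so is $\Phi'$ by property 3). Thus Lemma 3.7 applies to $\Pi$, and every visible facet of $\Pi$ is accessible.

It follows that every visible ridge is accessible. A PD matrix $X\in K$ with $\dim\mathcal A(X)\ge3$ lies in such a ridge, so $(*)$ proves (ii). ■

*Proof of necessity in Theorem 3.2:* Strict feasibility gives $\mathcal A_\Pi=\mathbb RJ$. Let $p^\circ$ be strictly feasible, and put $z=(p^\circ,1)$ and $w=(-p^\circ,1)$. Since $z^\dagger Jw=-2$, the matrix $zz^\dagger+\epsilon ww^\dagger$ is a witness for $\Pi$.

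The facets of $\Pi$ are now ridges. Their pencils contain $J$, which has rank $N+1\ge3$, so none of these pencils vanishes on a hyperplane. By Lemma 3.5(a), an accessible facet shares no PD matrix with any other facet. By Lemma 3.7, all visible facets are accessible, and therefore no two of them share a PD matrix.

Choose one constraint for each visible facet. These constraints define $\Omega$ by Lemma 3.6(a). Their holes are pairwise disjoint by Lemma 3.6(b), applied with $\mathcal I$ a singleton. ■

### D. Solution to the ML Estimation Problem

When the relaxation is universally tight, the usual rank reduction [15] finds an optimal vector.

**Algorithm 1: Solution of (2) for a universally tight system**

1: Find an optimal solution $X$ of (3).

2: Let $\Lambda$ be the range of $X$. Look for a nonzero $D\in\mathbb H(\Lambda)\cap\mathcal A(X)^\perp$ with $\langle Q_0,D\rangle=0$.

3: If $D$ exists, replace $X$ by $X+\tau D$, where $\tau$ is the largest number with $X+\tau D\in K$, and return to step 2.

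4: Otherwise factor $X=xx^\dagger$. Output $x/\|x\|$ in the homogeneous model, or $p/t$ for $x=(p,t)$ in the general model.

Both $\pm D$ are feasible directions at an optimal point, so step 3 preserves optimality. Each pass lowers the rank or activates a further constraint, and active constraints stay active. Hence there are at most $n+k$ passes, each involving linear equations and eigenvalue computations, which we regard as exact. At termination (4) holds, so $X$ is extreme and has rank one.

## IV. APPLICATIONS

The examples below use the homogeneous model with $N\ge3$. They apply equally to the detection statistics of [1, Section IV], which require a maximization of the form (2).

### A. Conic and Element-Power Constraints

An interior or exterior conic constraint has the matrix $\pm(p_ip_i^\dagger-\gamma_iI)$, with $\|p_i\|=1$ and $0<\gamma_i<1$. This matrix has rank $N$. A strictly feasible family of such constraints is therefore universally tight exactly when no three independent ones are active at a common PD feasible matrix.

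For example, take one acceptance cone and any number of rejection cones, with no unit vector on the boundaries of two rejection cones. By (T1), at most one rejection constraint is active at any nonzero PSD matrix. So the relaxation is tight, even if every rejection cone crosses the boundary of the acceptance cone.

Next consider the element-power limits $|p(i)|^2\le\gamma$, $i=1,\dots,N$, with $1/N<\gamma<1$. The uniform vector is strictly feasible. *The relaxation is universally tight if and only if $\gamma\ge1/3$.*

Indeed, three limits can be active at a PD matrix of trace one only if $3\gamma<1$, since the case $N=3$, $\gamma=1/3$ is excluded. Conversely, if $\gamma<1/3$, then $N\ge4$. Three independent limits are then active at the feasible matrix $\mathrm{diag}(\gamma,\gamma,\gamma,\delta,\dots,\delta)$, where $\delta=(1-3\gamma)/(N-3)$.

### B. Phase Constraints

Constraints $\Im(p(1)^*v_i(p))\ge0$ place the response relative to a reference element, $p/p(1)$, in a polyhedron. They also admit every $p$ with $p(1)=0$. They vanish on a common hyperplane, so any number of them gives a tight relaxation.

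Now constrain the phase differences among three elements by

$$\Im\big(e^{-j\phi_{ab}}\,p(a)^*p(b)\big)\ge0,\qquad(a,b)=(1,2),(2,3),(3,1),$$

and put $\phi=\phi_{12}+\phi_{23}+\phi_{31}$. The system is strictly feasible, because the sum of the three allowed differences ranges over an interval of length $3\pi$. All three constraints are active at $I$. *The relaxation is universally tight if and only if $\phi$ is an integer multiple of $\pi$.*

If it is, a change of the element phases turns the constraints into $\pm\Im(u_a^*u_b)$, and these vanish on a real sheet. If it is not, the leading $3\times3$ block of their sum has determinant $\frac14\sin\phi\ne0$, so they have no common sheet.

## V. CONCLUSIONS

We have characterized the strictly feasible systems of complex quadratic inequalities on the sphere whose standard SDP relaxation is tight for every objective. There is no bound on the number of constraints. In the homogeneous model, the result decides exactly when the relaxation solves the ML problem for all data with fluctuating amplitudes.

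For two narrower classes of objectives we have proved sufficiency only. These are the objectives (1) with $S$ of rank one, and the objectives (1) in the general model. Necessary conditions for these classes, and for systems without a strictly feasible vector, are left open here.

## APPENDIX

### A. Proof of Lemma 3.3

Let $X$ generate an extreme ray, with range $\Lambda$ of dimension $r$. It suffices to find an admissible $\mathcal A$ with $\mathbb H(\Lambda)\cap\mathcal A^\perp=\mathbb RX$. Indeed, if $\dim\mathcal A\le2$, then $r^2-2\le1$, so $r=1$. Suppose instead that $\mathcal A$ vanishes on a sheet and $r\ge2$. A sheet contains a real subspace of real codimension at most three, so it contains a nonzero $x\in\Lambda$. Then $xx^\dagger\in\mathbb RX$, a contradiction.

In case (a), take $\mathcal A=\mathcal A(X)$ and use (4).

In case (b), let $Y\in K$ be PD, and consider the polyhedron

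$$\{D\in\mathbb H(\Lambda):\ \langle B_i,Y+D\rangle\ge0\ \text{ for all }B_i\text{ active at }X\}.$$

It contains $0$, and by (4) its lineality space is $\mathbb RX$. Take $D$ in a minimal face. The constraints that hold with equality at $D$ span a space $\mathcal A$ with $\mathbb H(\Lambda)\cap\mathcal A^\perp=\mathbb RX$. For small $\epsilon>0$, the matrix $X'=X+\epsilon(Y+D)$ is PD, lies in $K$, and has $\mathcal A(X')=\mathcal A$. So $\mathcal A$ is admissible. ■

### B. Proof of Lemma 3.4

Enlarge the space $\mathcal A$ to dimension three. By (T2), the quadratic map sending $x$ to the functional $A\mapsto A[x]$ has an image with nonempty interior in the dual of $\mathcal A$. By Sard's theorem, there is a point $z$ at which this map is nonzero and has surjective differential. Thus $A\mapsto Az$ is injective, and the members of $\mathcal A$ with $A[z]=0$ form a pencil, with basis $A_1,A_2$.

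The vectors $A_1z,A_2z$ are independent over $\mathbb R$. So there is a $w$ for which $w^\dagger A_1z$ and $w^\dagger A_2z$ are independent over $\mathbb R$. A member of $\mathcal A$ vanishing on $\mathrm{span}(z,w)$ has $A[z]=w^\dagger Az=0$, and hence is zero.

Failure of injectivity is a polynomial condition on the real and imaginary parts of $(z,w)$. It does not hold identically, so its complement is dense and open. ■

### C. Proof of Lemma 3.5(a)

*Chords.* This preliminary discussion is also used in Appendix D. Let $\Psi$ be a visible ridge with pencil $\mathcal P$. A point $z\in V(\mathcal P)$ is *regular* if $A\mapsto Az$ is injective on $\mathcal P$. Near a regular point, $V(\mathcal P)$ is a manifold of real dimension $2n-2$.

A pair $z,w\in V(\mathcal P)$ is a *chord* if $A\mapsto z^\dagger Aw$ is a bijection from $\mathcal P$ onto $\mathbb C$. Both points are then regular, they span a plane $\Lambda$, and

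$$\mathbb H(\Lambda)\cap\mathcal P^\perp=\mathrm{span}(zz^\dagger,ww^\dagger).$$

Since $K$ is ROG, we obtain:

**(C)** If $(z,w)$ is a chord and $zz^\dagger+\epsilon ww^\dagger\in\Psi$ for some $\epsilon>0$, then $z,w\in Z$.

Indeed, the terms of a rank-one decomposition in $K$ lie in the face $\Psi$ and in $\mathbb H(\Lambda)$. So they are multiples of $zz^\dagger$ or of $ww^\dagger$, and both kinds occur.

If $\Psi$ is accessible, then (T1) and injectivity show that a witness has the form $zz^\dagger+ww^\dagger$ for a chord $(z,w)$. Nearby pairs in $V(\mathcal P)$ are again chords and give points of $\mathrm{ri}\,\Psi$. By (C), *$Z$ contains neighborhoods of $z$ and $w$ in $V(\mathcal P)$.*

For the rest of this appendix, let $\mathcal P=\mathcal A_\Phi=\mathrm{span}(A_1,A_2)$, and assume that $\mathcal P$ vanishes on no hyperplane. For a regular point $z$, put $u_l(x)=z^\dagger A_lx$ and $D_z=\Im(u_1^*u_2)$. The forms $u_1,u_2$ are independent over $\mathbb R$ and vanish at $z$. Hence $D_z\ne0$ and $D_zz=0$, which implies $D_z\notin\mathcal P$. A point $w\in V(\mathcal P)$ forms a chord with $z$ exactly when $D_z[w]\ne0$.

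*Step 1: no form $C\notin\mathcal P$ vanishes on a nonempty open set $U$ of regular points of $V(\mathcal P)$.*

Suppose that one does. We may take $U$ semialgebraic and invariant under phase rotations. No open piece of $U$ lies in a hyperplane, since it would be open there and $\mathcal P$ would vanish on that hyperplane.

By the Lagrange multiplier rule, each $z\in U$ has a nonzero form $C_z\in C+\mathcal P$ with $C_zz=0$. Fix $z$. For $w\in U\setminus\ker C_z$, the form $C_z-C_w$ is a nonzero member of $\mathcal P$, and $z^\dagger(C_z-C_w)w=0$. Thus $D_z[w]=0$. By density, $D_z$ vanishes on $U$. It follows that $u_1,u_2$ are independent over $\mathbb C$, for otherwise $D_z$ is a nonzero multiple of $|u_1|^2$.

Let $E=\{x:u_1(x),u_2(x)\in\mathbb R\}$, a real space of dimension $2n-2$. The phase rotations of $U\cap E$ cover $U$, so $U\cap E$ has dimension at least $2n-3$. Only multiples of $D_z$ vanish on $E$. Therefore $\mathcal P+\mathbb RC$ induces two independent real quadratic forms on $E$ that vanish on $U\cap E$.

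Coprime real polynomials have a common zero set of codimension at least two. So these two forms are $\ell\ell_1$ and $\ell\ell_2$, where $\ell,\ell_1,\ell_2$ are real-linear and $\ell_1,\ell_2$ are independent. Consequently $U$ contains an open piece of $E'=E\cap\ker\ell$, and $\mathcal P$ vanishes on $E'$.

Write $\ell=\Im u_3$ on $E$, with $u_3$ complex-linear. There are two cases.

- If $u_3$ is a combination of $u_1,u_2$, then $\ell=\alpha u_1+\beta u_2$ on $E$ with $\alpha,\beta$ real. The rotations of $E'$ fill a hyperplane.
- Otherwise the rotations of $E'$ fill $R(u_1,u_2,u_3)$. Every two-dimensional space of bivectors on $\mathbb R^3$ has a common factor. Hence, for a real basis $u,v_1,v_2$ of $\mathrm{span}_{\mathbb R}(u_1,u_2,u_3)$,
$$\mathcal P=\mathrm{span}\big(\Im(u^*v_1),\Im(u^*v_2)\big).\tag{5}$$

In both cases $\mathcal P$ vanishes on a hyperplane, a contradiction.

*Step 2: regular points are dense in $V(\mathcal P)$.*

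Regular points exist because $\Phi$ is accessible. Let $y\in V(\mathcal P)$ be nonregular, and choose the basis so that $A_1y=0$. If also $A_2y=0$, then $y+\epsilon z$ is a regular point whenever $z$ is.

Suppose that $A_2y\ne0$. Since $A_1$ is indefinite, its zeros outside its kernel form a nonempty real hypersurface. So there is an $x$ with $A_1[x]=0$, $A_1x\ne0$, and $y^\dagger A_2x\ne0$. The equation

$$A_2[y+\tau x]=2\Re(\tau\,y^\dagger A_2x)+|\tau|^2A_2[x]=0$$

has arbitrarily small solutions $\tau\in\mathbb C\setminus\{0\}$, and these give points of $V(\mathcal P)$. They are regular: $A_1(y+\tau x)$ is nonzero and orthogonal to $y$, whereas $y^\dagger A_2(y+\tau x)\ne0$.

*Step 3.* The set $Z$ contains a nonempty open set of regular points. By Step 1, one of them, $z$, has $B_i[z]>0$ for all $B_i\notin\mathcal P$. By (C), every $w$ that forms a chord with $z$ belongs to $Z$. Such points are dense in $V(\mathcal P)$, by Step 1 applied to $D_z$ and by Step 2. Since $Z$ is closed, $V(\mathcal P)\subseteq Z$.

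By (T1), $\Phi$ contains every PSD matrix in $\mathcal P^\perp$. It therefore contains a neighborhood of $X$ in $\mathcal P^\perp$. ■

### D. Proof of Lemma 3.5(b)

*Pencils that vanish on a sheet.* Let $\mathcal P$ be a pencil with no nonzero semidefinite member, vanishing on $H_u$. It has the form (5). The restrictions of $v_1,v_2$ to $H_u$ are independent over $\mathbb R$, because $|u|^2\notin\mathcal P$. There are two types.

- **Type I.** The restrictions are dependent over $\mathbb C$, say $v_2=cv_1+du$ with $c\notin\mathbb R$. Put $v=v_1+(\Im d/\Im c)u$. Then $\mathcal P=\{\Im(\lambda u^*v):\lambda\in\mathbb C\}$ and $V(\mathcal P)=H_u\cup H_v$.
- **Type II.** They are independent over $\mathbb C$. Then $V(\mathcal P)=H_u\cup R(u,v_1,v_2)$.

By the argument leading to (5), a pencil vanishing on a real sheet is of type II with that real sheet. Thus, whenever the pencil of a visible ridge vanishes on a sheet $\Sigma$, its zero set is a union $\Sigma\cup\Sigma'$ as above. We call these the two sheets of the ridge. The set $\Sigma\setminus\Sigma'$ is dense and open in $\Sigma$, and likewise with the roles exchanged.

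The chords are exactly the pairs with one point in $\Sigma\setminus\Sigma'$ and the other in $\Sigma'\setminus\Sigma$. To see this, note that for $z\in H_u$ and $A=\Im(u^*v)$ we have $z^\dagger Aw=-v(z)^*u(w)/(2j)$. For two points of the same sheet, the values $z^\dagger Aw$ lie on one real line.

For a sheet $\Sigma$, let $\mathcal I(\Sigma)$ index the constraints that vanish on it, and put

$$\Sigma^+=\{x\in\Sigma:\ B_i[x]>0\ \text{ for all }i\notin\mathcal I(\Sigma)\}.$$

Call $\Sigma$ *present* if $\Sigma^+\neq\emptyset$. Both sheets of an accessible ridge are present, because $Z$ contains an open piece of each.

*Step 1: let $\Psi$ be a visible ridge with sheets $\Sigma,\Sigma'$, and let $\Sigma$ be present. Then $\Psi$ is accessible, and*

$$\{x\in\Sigma'\setminus\Sigma:\ B_i[x]\ge0\ \text{ for all }i\in\mathcal I(\Sigma)\}\subseteq Z.\tag{6}$$

Fix $z\in\Sigma^+\setminus\Sigma'$. For $x$ in the left side of (6), the pair $(z,x)$ is a chord, and $zz^\dagger+\epsilon xx^\dagger\in\Psi$ for small $\epsilon$. So (C) proves (6).

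Next take a PD matrix $Y\in\mathrm{ri}\,\Psi$. There is an $x$ with $A[x]=\langle A,Y\rangle$ for every $A$ vanishing on $\Sigma$. For a real sheet this is (T2). For the hyperplane $a^\dagger x=0$, take $x=Ya/\sqrt{a^\dagger Ya}$.

Then $x\in\Sigma\cup\Sigma'$, and $B_i[x]>0$ for each $i\in\mathcal I(\Sigma)$ with $B_i\notin\mathcal A_\Psi$. If there is such an $i$, then $x\in\Sigma'\setminus\Sigma$. If there is none, replace $x$ by any point of $\Sigma'\setminus\Sigma$. In both cases $zz^\dagger+\epsilon xx^\dagger$ is a witness for $\Psi$.

*Step 2: at least one of the two sheets of $\Phi$ is contained in $Z$.*

Call the sheets $H=H_u$ and $\Sigma'$, and suppose that neither is contained in $Z$. For $i\in\mathcal I(H)$ write $B_i=\Im(u^*v_i)$, and define the polyhedron

$$\Gamma=\{x:\ u(x)=1,\ \Im v_i(x)\ge0\ \text{ for all }i\in\mathcal I(H)\}.$$

It has full dimension in the affine space $\{u=1\}$, since $x^\circ/u(x^\circ)$ satisfies its inequalities strictly.

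Let $z\in H^+$, and let $P_H$ be the orthogonal projector onto $H$. For $x\in\Gamma$ and small $\epsilon$, the matrix $zz^\dagger+\epsilon(xx^\dagger+P_H)$ is PD and lies in $\Pi$. Its active constraints are exactly those of $\Gamma$ at $x$. Hence every face of $\Gamma$ of real codimension two determines a visible ridge having $H$ as one of its sheets. By Step 1, that ridge is accessible.

The set $\Gamma\cap\Sigma'$ is a face of $\Gamma$. It has codimension two because $\Sigma'$ is present, and it lies in $Z$ by (6). It is not the whole affine space $\Sigma'\cap\{u=1\}$, since the multiples of that space are dense in $\Sigma'\not\subseteq Z$. So it has a facet $G$, which is a face of $\Gamma$ of codimension three.

The restrictions $v_i|_H$ of the constraints active on $G$ span a real three-dimensional space $T$. The face $G$ lies in at least three faces of codimension two, and these correspond to distinct real two-dimensional subspaces of $T$. At most one of those subspaces is a complex line, because two complex lines span four real dimensions. So two of them, $T_1\ne T_2$, give accessible ridges of type II, with present real sheets $R_1$ and $R_2$.

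Since $T_1$ and $T_2$ meet in a real line, we may write $T_l=\mathrm{span}_{\mathbb R}(f,h_l)$ for $l=1,2$. Here $f$ and $h_l$ are linear forms on $H$, independent over $\mathbb C$. Put $D_l=\Im(f^*h_l)$. Every form vanishing on $R_l$ restricts on $H$ to a real multiple of $D_l$, and $H\setminus R_l=\{x\in H:D_l[x]\ne0\}$.

Apply (6) with $\Sigma=R_l$. Since $H\not\subseteq Z$, some constraint in $\mathcal I(R_l)$ restricts to a nonzero multiple of $D_l$. Change the sign of $h_l$, if necessary, to make this multiple positive. No other constraint restricts to a negative multiple, because $H^+\ne\emptyset$. We conclude that

$$\{x\in H:D_l[x]>0\}\ \subseteq\ Z\cap H\ \subseteq\ \{x\in H:D_l[x]\ge0\},\qquad l=1,2.$$

On the complex affine space $\{x\in H:f(x)=1\}$, the nonconstant affine functions $\Im h_1$ and $\Im h_2$ thus define the same half-space. So $\Im(h_1-ch_2)=0$ there for some $c>0$. A complex affine function with zero imaginary part is a real constant. Hence $h_1-ch_2\in\mathbb Rf$ and $T_1=T_2$, a contradiction.

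*Step 3.* Let $\Sigma\subseteq Z$ be a sheet of $\Phi$, and put

$$\Pi'=\{Y\in\mathcal A_\Phi^\perp:\ \langle B_i,Y\rangle\ge0\ \text{ for all }i\in\mathcal I(\Sigma)\}\ \supseteq\ \Phi .$$

All constraints of $\Pi'$ vanish on $\Sigma$, so its PSD part is ROG by Lemma 3.3(a). Its feasible vectors lie in $\Sigma$ or in the left side of (6), and hence in $Z$. Thus $\Pi'$ and $\Phi$ have the same PSD part, and they coincide near the PD matrix $X$.

The space $\mathcal A(X)^\perp$ consists of the directions $D$ with $X\pm\epsilon D\in\Phi$ for small $\epsilon$. It follows that $\mathcal A(X)$ is spanned by constraints of $\Pi'$, and so it vanishes on $\Sigma$. Any ridge containing $X$ is visible, and its pencil lies in $\mathcal A(X)$. By Step 1, it is accessible. ■

### E. Proof of Lemmas 3.6 and 3.7

Put $L=\mathcal A_\Phi^\perp$, and let $\mathcal O$ be the set of PD matrices in $L$.

*Proof of Lemma 3.6:* Fix $X_0\in\mathcal O\cap\mathrm{ri}\,\Phi$. For $X\in\mathcal O\setminus\Phi$, let $e(X)$ be the point where the segment from $X_0$ to $X$ leaves $\Phi$. This point is PD and depends continuously on $X$. It lies in a visible facet, whose chosen constraint is violated by $X$. This proves (a) on $\mathcal O$.

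By hypothesis, $e(X)$ cannot lie both in a facet from $\mathcal I$ and in a facet from $\mathcal I'$. This divides $\mathcal O\setminus\Phi$ into two disjoint relatively closed sets. For each chosen index $i$, the convex set $\{X\in\mathcal O:\langle B_i,X\rangle<0\}$ lies in one of them. Prolonging the segment from $X_0$ slightly beyond a PD point of facet $i$ shows that it lies in the one belonging to $i$. This proves (b) on $\mathcal O$.

For a general PSD matrix $X\in L$, apply these conclusions to $X+\epsilon X_0$ with $\epsilon\to0$. ■

*Proof of Lemma 3.7:* Let $c\le1$ be the codimension of $\Phi$. Apply Lemma 3.6 with $\mathcal I$ indexing the accessible facets and $\mathcal I'$ the other visible facets. For a plane $\Lambda$, let $\Delta_\Lambda$ be the set of PSD matrices in $L$ with range $\Lambda$. It is convex and open in $L\cap\mathbb H(\Lambda)$.

*Claim: if $\Lambda$ is generic and some point of $\Delta_\Lambda$ satisfies the constraints of $\mathcal I'$ strictly, then every point of $\Delta_\Lambda$ satisfies them.*

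Otherwise, the polyhedral cone that these constraints define in $L\cap\mathbb H(\Lambda)$ has a facet whose relative interior meets $\Delta_\Lambda$. Let $B_l$, $l\in\mathcal I'$, define that facet, and let $F$ be the intersection of its relative interior with $\Delta_\Lambda$.

The points of $F$ are limits of points of $\Delta_\Lambda$ that violate $B_l$. By Lemma 3.6(b) they satisfy the constraints of $\mathcal I$, so $F\subseteq\Phi$ by Lemma 3.6(a). The set $F$ is open in a subspace of codimension $c+1$ in $\mathbb H(\Lambda)$. Choose $X\in F$ at which the only active constraints are those active on all of $F$.

The restriction of $\mathcal A(X)$ to $\Lambda$ then has dimension $c+1\le2$. Since $\Lambda$ is generic, this restriction is injective, and $\mathcal A(X)=\mathcal A_\Phi+\mathbb RB_l$. So $X$ is a witness for facet $l$, contrary to $l\in\mathcal I'$. This proves the claim.

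Apply the claim first to a generic plane $\Lambda$ that is the range of a witness for $\Phi$. By closure, all vectors in $V(\mathcal A_\Phi)\cap\Lambda$ satisfy the constraints of $\mathcal I'$. This set is $\Lambda$ if $c=0$, and it is the union of the rotations of a real two-dimensional subspace if $c=1$. The only forms on $\Lambda$ that vanish on it are the restrictions of $\mathcal A_\Phi$. By genericity, no $B_l$ with $l\in\mathcal I'$ vanishes on it. Hence some $z\in V(\mathcal A_\Phi)$ has $B_l[z]>0$ for all $l\in\mathcal I'$.

Now suppose that there is an $l\in\mathcal I'$. Some matrix of $\mathcal O$ violates $B_l$, so by (T1) some $w\in V(\mathcal A_\Phi)$ has $B_l[w]<0$.

We can perturb $z,w$ within $V(\mathcal A_\Phi)$ so that they span a generic plane. This is clear if $c=0$. If $\mathcal A_\Phi=\mathbb RA$, then $A$ is indefinite, and its zeros outside $\ker A$ form a real hypersurface dense in $V(\mathcal A_\Phi)$. We can therefore first arrange that $z^\dagger Aw\ne0$. Then $A$ has signature $(1,1)$ on $\mathrm{span}(z,w)$, and every nearby plane contains zeros of $A$ near $z$ and near $w$.

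For small $\epsilon$, the matrix $zz^\dagger+\epsilon ww^\dagger$ satisfies the constraints of $\mathcal I'$ strictly, while $\epsilon zz^\dagger+ww^\dagger$ violates $B_l$. This contradicts the claim. So $\mathcal I'$ is empty. ■

### F. Proof of Lemma 3.8

Only spans of dimension at least four need attention. Take four independent forms $C_1,\dots,C_4$ of the set, and let $\mathcal N_l$ be the span of the three other than $C_l$.

At most one $\mathcal N_l$ vanishes on a real sheet. Indeed, suppose that two of them vanish on real sheets $R$ and $R'$. Their intersection is a pencil of type II, with zero set $H\cup R$ for some hyperplane $H$. This set contains $R'$, and $R'\setminus H$ is dense in $R'$, so $R'\subseteq R$. Both spaces then vanish on $R'$, which is impossible because they span four dimensions.

After renumbering, $\mathcal N_1,\mathcal N_2,\mathcal N_3$ vanish on hyperplanes $H_{u_1},H_{u_2},H_{u_3}$. The forms vanishing on two distinct hyperplanes $H_u,H_v$ make up the pencil $\{\Im(\lambda u^*v):\lambda\in\mathbb C\}$.

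Suppose that the three hyperplanes are distinct. Then $C_4=\Im(\lambda u_1^*u_2)$ vanishes on $H_{u_3}$, which forces $u_3\in\mathrm{span}_{\mathbb C}(u_1,u_2)$. Each $C_l$ vanishes on two of the hyperplanes, so all four are Hermitian forms in $u_1,u_2$. They then span all such forms, including $|u_1|^2$, which is excluded. So two of the hyperplanes coincide, and $C_1,\dots,C_4$ all vanish on that hyperplane.

Three independent forms vanish on at most one common hyperplane. Keep three independent forms of the set fixed, and let the fourth range over the members outside their span. This shows that the whole set vanishes on one hyperplane. ■
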